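# Time Sharing Has the Best Approximation Exponent for Delay Constrained Multiflow Transmission under Path Loss, Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum energy needed to deliver $k$ unicast messages within $T\ge k$ slots in a memoryless cooperative wireless network with unrestricted powers. Gains decay with distance according to a fixed rational path loss exponent $\eta>1$. Serving one flow at a time is then a $(2k)^{\eta-1}$-approximation. We prove that a ratio of $k^{\eta-1-\epsilon}$ is NP-hard to achieve in two settings. The first is the Euclidean plane, at every polynomially bounded deadline $T\ge k$, with a decoding threshold that is part of the input and is at most $k^\epsilon(T/k)^\eta$. The second is a general metric space, at deadline $T=k$, with any fixed threshold greater than one. In the planar setting it is NP-hard even to tell whether the optimum is close to the interference-free lower bound or to the time-sharing upper bound of Baghaie, Hochbaum and Krishnamachari.

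## I. Introduction

Under path loss, a message sent over many short hops uses less energy than one sent over a few long hops. Each hop takes a slot, so a deadline limits the saving. When several flows share the deadline, each can use more hops if they transmit concurrently, but they then interfere with one another.

Baghaie, Hochbaum and Krishnamachari [1] formalized this tradeoff as multiflow cooperative unicast with energy accumulation (MCUE). For $n$ nodes they obtained an inapproximability factor of $n^{1/7-\epsilon}$ from graph coloring. For $T\ge k$ they placed the optimal energy between a lower bound $LB$, which ignores interference, and an upper bound $UB$, which gives each flow its own block of slots. They also proposed a heuristic that came close to $LB$ in a planar simulation. Their reduction does not limit what such a heuristic can guarantee. It uses non-geometric gains, and its difficulty lies in meeting a deadline smaller than $k$. For $T\ge k$ a feasible schedule always exists.

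Other work on the signal-to-interference-plus-noise (SINR) model leaves this question open as well. With arbitrary gains, schedule length is hard to approximate within $n^{1-\epsilon}$ [2]. In the plane, capacity maximization and scheduling with power control are NP-hard [3]–[5]. Geometry nevertheless makes these problems easy to approximate: for $\eta>2$, Kesselheim [6] gave a constant factor for capacity and a factor $O(\log^2 n)$ for multihop delay. We know of no earlier polynomial inapproximability bound for MCUE under path loss with $T\ge k$.

We show that geometry does not help in the same way when the objective is energy. For every fixed rational $\eta>1$ and every small $\epsilon>0$, we prove the following.

1. In the plane, at every polynomially bounded deadline $T\ge k$, MCUE is NP-hard to approximate within $k^{\eta-1-\epsilon}$. The threshold is part of the input and is at most $k^\epsilon(T/k)^\eta$. At $T=k$ the factor can be written as $n^{\eta-1-\epsilon}$.
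2. In general metrics, at $T=k$, the factor $k^{\eta-1-\epsilon}$ is NP-hard for every fixed threshold greater than one.
3. Both exponents are tight, because $UB\le(2k)^{\eta-1}LB$ in every metric.

Section II states the model, and Section III shows that one path per flow suffices. Sections IV and V prove the two hardness results. Section VI gives the matching upper bound, and Section VII concludes.

## II. Problem Formulation

There are $n$ nodes in a metric space and $k$ source-destination pairs, each with one message to deliver within $T$ slots. The gain between nodes $u$ and $v$ is $d(u,v)^{-\eta}$, where $\eta>1$ is a fixed rational number. Scaling all distances multiplies all energies by a common factor, so our instances can be rescaled to have gains at most one, as in [1].

In one slot a node may either receive one message or transmit one message that it already holds. Powers have no upper limit, and signals are not accumulated across slots. Let $\theta$ be the decoding threshold and $N>0$ the noise, and measure power in units of $\theta N$. Node $v$ can decode message $i$ if

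$$\sum_{u\text{ sends }i}p_u\,d(u,v)^{-\eta}\ \ge\ 1+\theta\sum_{u\text{ sends another message}}p_u\,d(u,v)^{-\eta}.\tag{1}$$

MCUE asks for the least total energy, $OPT$. We write $\rho=\theta^{1/\eta}$. When the threshold is part of the input, it is specified by $\rho$.

Let $C_i(t)$ be the least sum of $\eta$-th powers of hop lengths over the paths for flow $i$ with at most $t$ hops. For $T\ge k$, the bounds of [1] are

$$LB=\sum_i C_i(T),\qquad UB=\min_{t_1+\dots+t_k=T,\ t_i\ge1}\ \sum_i C_i(t_i).$$

By convexity, at most $r$ hops of total length at least $L$ cost at least $L^\eta r^{1-\eta}$.

In the reductions, $x\ll y$ means that $y$ is chosen polynomial in $x$ and larger than a sufficiently high fixed power of $x$. The instances we reduce from are assumed to be sufficiently large.

## III. Reduction to Single Paths

Our lower bounds must cover cooperative schedules. The standard count of variables in a basic solution extends the single-flow result of [1], [7] to every $k$.

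**Lemma 3.1.** *Every feasible schedule can be replaced, with no increase in energy or delay, by one in which each message moves along a walk, using at most one transmitter and one receiver per slot.*

*Proof.* Working backwards in time, we choose a node $v_i(t)$ that holds message $i$ after slot $t$ of the given schedule. Let $v_i(T)$ be the destination.

Let $S$ be the set of flows $i$ for which $v_i(t)$ first obtains message $i$ in slot $t$. For $i\notin S$, put $v_i(t-1)=v_i(t)$. Keep only those transmitters of slot $t$ that send messages in $S$. Minimize their total power subject to (1) at the nodes $v_i(t)$, $i\in S$.

The original powers are feasible for this linear program. It has $|S|$ constraints besides nonnegativity, so a basic optimal solution has at most $|S|$ positive variables. Each message in $S$ needs a transmitter, so each has exactly one. Call it $v_i(t-1)$.

At the end, $v_i(0)$ is the source. The restrictions on simultaneous sending and receiving are inherited from the given schedule. ∎

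In particular, with unrestricted powers, the three-flow example in [1] cannot give cooperation a strict advantage.

From now on we consider only schedules of this form, and call the messages *packets*. A hop of length $\ell$ costs at least $\ell^\eta$. If hops $u\to v$ and $u'\to v'$ share a slot, multiplying their decoding conditions gives the familiar inequality (see, e.g., [6])

$$d(u,v')\,d(u',v)>\rho^2\,d(u,v)\,d(u',v').\tag{2}$$

## IV. Inapproximability Results in the Plane

**Theorem 4.1.** *Fix a rational $\eta>1$, a constant $0<\epsilon<(\eta-1)/2$, and a polynomial-time computable deadline function with $k\le T(k)\le k^{O(1)}$. Consider planar instances with $k$ flows, deadline $T=T(k)$, at most $k^\epsilon T$ nodes, and threshold $1<\theta\le k^\epsilon(T/k)^\eta$. It is NP-hard to distinguish between*

$$OPT\le k^\epsilon\,LB\qquad\text{and}\qquad OPT\ge k^{\eta-1-\epsilon}\,LB.$$

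We start with a one-hop sub-problem, in which it is hard to decide whether a given number of links can be active together. We then repeat this sub-problem along a narrow strip that the packets must traverse. In a no-instance, short hops fall slightly below the required throughput. Hops of intermediate length interfere too much to make up the deficit, so very long hops are forced.

### A. A One-Hop Sub-Problem

Write $K(z)=|z|^{-\eta}$. A *pattern* is a list of points $z_a$ in the plane, each with a length $\ell_a>0$. A subset $S$ is *$\lambda$-admissible* if there are numbers $\pi_a>0$ with

$$\ell_a^{-\eta}\pi_a>\lambda\sum_{b\in S\setminus\{a\}}K(z_a-z_b)\,\pi_b\qquad(a\in S).$$

Subsets of admissible sets are admissible. Let $R_S=\mathrm{diag}(\ell_a^{-\eta})$, and let $K_S$ have zero diagonal and off-diagonal entries $K(z_a-z_b)$. Then $S$ is $\lambda$-admissible exactly when $R_S-\lambda K_S$ is positive definite, and in that case the inverse of this matrix is entrywise nonnegative. These are standard properties of symmetric matrices with nonpositive off-diagonal entries [8, Ch. 6].

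We reduce from MAX-CUT, which asks whether a simple graph has a cut with at least $c$ edges and is NP-complete [9]. The proof encodes spins by choices of points with a power-law interaction. Emmerich [10] used a spin encoding to prove hardness of planar Riesz energy subset selection at exponent two.

**Lemma 4.2.** *From a MAX-CUT instance with $m$ vertices, one can compute in polynomial time integers $\alpha$ and $\Gamma$ with $m\le2\alpha\le\Gamma\le m^{O(1)}$, and a pattern of $2\alpha$ points. The points have integer coordinates, distinct ordinates and norms at most $\Gamma$. The lengths are integers in $[1,\Gamma]$. With $\mu=1/\Gamma$:*

- *in a yes-instance, the pattern splits into two $(1+\mu)$-admissible sets of size $\alpha$;*
- *in a no-instance, no set of size $\alpha$ is $(1-\mu)$-admissible.*

*Proof.* Number the edges $1,\dots,E$, and assume $1\le c\le E$. Choose $m\ll W\ll\Delta\ll1/\tau\ll Y$, with $W$ and $\Delta$ integers.

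*Step 1: columns of spins.* For each vertex $i$, form a column of *anchors* $(i\Delta,y)$, where $y=1,\dots,m^2W\Delta$. Anchor $s$ has position $o_s$ and an amplitude $b_s$. If edge number $e$ joins $i$ and $j$, the anchors at height $eW\Delta$ in columns $i$ and $j$ are *heavy*, with amplitude $|i-j|^{(\eta+2)/2}$. All other anchors are *light*, with amplitude $\delta=1/(W^2\Delta)$. The heavy amplitudes sum to $m^{O(1)}$, and the light ones to at most $m^3/W$.

For $z=(x,y)$, let

$$H(z)=\partial_y^2K(z)=\eta|z|^{-\eta-2}\big((\eta+2)y^2/|z|^2-1\big).$$

For signs $\sigma_s=\pm1$, define the following sum over unordered pairs of anchors:

$$\Phi(\sigma)=-\sum_{\{s,s'\}}H(o_s-o_{s'})\,b_sb_{s'}\,\sigma_s\sigma_{s'}.$$

Within a column, $H$ is positive. The pairs within columns therefore attain their least total, $\Phi_0$, when every column has constant sign. If some column does not, two adjacent anchors disagree, and this total is at least $\Phi_0+\delta^2$.

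Put $\gamma=\eta\Delta^{-\eta-2}$. The two heavy anchors of an edge contribute exactly $\gamma\sigma_s\sigma_{s'}$. Any other pair in different columns either contains a light anchor or is at distance at least $W\Delta$. Since $|H(z)|\le\eta(\eta+1)|z|^{-\eta-2}$, these other pairs contribute at most $\gamma m^{O(1)}/W\le\gamma/4$ in absolute value.

Constant columns that describe a cut of size $c'$ thus give $\Phi=\Phi_0+\gamma(E-2c'\pm\frac14)$. Also $\delta^2/\gamma=\Delta^\eta/(\eta W^4)\ge2E+2$, so a nonconstant column gives $\Phi\ge\Phi_0+\gamma(E+\frac74)$. Set $\Phi^*=\Phi_0+\gamma(E-2c+1)$. In a yes-instance, some $\sigma$ satisfies $\Phi(\sigma)=\Phi(-\sigma)\le\Phi^*-\gamma/2$. In a no-instance, every $\sigma$ satisfies $\Phi(\sigma)\ge\Phi^*+\gamma/2$.

*Step 2: two points per anchor.* Put

$$\nu=\tau^{(1+\eta)/2},\qquad \kappa_s=b_s\sum_{s'\ne s}\partial_yK(o_s-o_{s'}).$$

Replace anchor $s$ by the two points $o_s\pm(0,\tau b_s)$, with lengths given by $\ell^{-\eta}=1/\nu\pm2\tau\kappa_s$. Both values of $\ell^{-\eta}$ lie in $(0,2/\nu]$. Because $\eta>1$, we have $(2\tau b_s)^{-\eta}\ge4/\nu$, so the two points do not form a $\frac12$-admissible set.

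A sign vector $\sigma$ selects one point per anchor. Write its matrix as

$$R_\sigma-K_\sigma=\nu^{-1}(\mathrm{Id}-\nu Z_\sigma),\qquad Z_\sigma=K_\sigma-2\tau\,\mathrm{diag}(\kappa_s\sigma_s).$$

In the Taylor expansion of $\mathbf 1^{\top}Z_\sigma\mathbf 1$ in $\tau$, the first-order terms cancel by the choice of $\kappa_s$. Using $\sigma_s^2=1$, we obtain

$$\mathbf 1^{\top}Z_\sigma\mathbf 1=\text{const}+2\tau^2\Phi(\sigma)\pm\tau^3\Delta^{O(1)},$$

where the constant does not depend on $\sigma$. Now consider

$$F(\sigma):=\mathbf 1^{\top}(R_\sigma-K_\sigma)^{-1}\mathbf 1=\nu\,\mathbf 1^{\top}\mathbf 1+\nu^2\,\mathbf 1^{\top}Z_\sigma\mathbf 1+\nu^3\,\mathbf 1^{\top}Z_\sigma^2(\mathrm{Id}-\nu Z_\sigma)^{-1}\mathbf 1.$$

We have $\|Z_\sigma\|\le\Delta^{O(1)}\le1/(2\nu)$ and $\|Z_\sigma-Z_{\sigma'}\|\le\tau\Delta^{O(1)}$. The last term therefore varies with $\sigma$ by at most $\nu^3\tau\Delta^{O(1)}$. Hence, for a computable $F_0$ independent of $\sigma$,

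$$F(\sigma)=F_0+2\nu^2\tau^2\big(\Phi(\sigma)\pm(\tau+\nu/\tau)\Delta^{O(1)}\big).$$

Since $\nu/\tau=\tau^{(\eta-1)/2}$, the error inside the parentheses is at most $\gamma/4$. Put $F^*=F_0+2\nu^2\tau^2\Phi^*$. Its leading term is $\nu\mathbf 1^{\top}\mathbf 1$, so $0<F^*<\frac12$. In a yes-instance, some $\sigma$ and its negative both have $F\le F^*-\nu^2\tau^2\gamma/2$. In a no-instance, every $\sigma$ has $F\ge F^*+\nu^2\tau^2\gamma/2$.

*Step 3: a distant point tests $F$.* Add the points $(-Y,0)$ and $(-Y,1)$, each with $\ell^{-\eta}=F^*Y^{-2\eta}$. This pair is not $\frac12$-admissible either. Let $\alpha$ be the number of anchors plus one.

Take $\lambda=1\pm1/Y$. A $\lambda$-admissible set of size $\alpha$ must consist of a selection $\sigma$ and one distant point. The matrix $R_\sigma-\lambda K_\sigma$ is positive definite by diagonal dominance. Let $g$ be the vector of values of $K$ between the distant point and the selected points. Its entries are $Y^{-\eta}(1\pm\Delta^{O(1)}/Y)$. By the Schur complement criterion, the set is $\lambda$-admissible if and only if

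$$F^*>\lambda^2Y^{2\eta}\,g^{\top}(R_\sigma-\lambda K_\sigma)^{-1}g=F(\sigma)\pm\Delta^{O(1)}/Y.$$

The error is smaller than $\nu^2\tau^2\gamma/2$. This proves both assertions with margin $1/Y$. In a yes-instance, the two sets are $\sigma$ with one distant point and $-\sigma$ with the other.

*Step 4: rounding.* The points determine $O(\alpha^2)$ directions. Rotate the pattern so that the horizontal bisects the largest angular gap between these directions. All ordinates then differ by at least $m^{-O(1)}$.

Scaling points and lengths by a common factor preserves admissibility. After scaling by a large polynomial factor, rounding to integers keeps the ordinates distinct and loses at most half the margin. All real quantities above are thus needed only to inverse-polynomial precision. Finally, choose $\Gamma\ge2Y$ large enough to satisfy the size bounds. ∎

### B. Construction of the Network

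Take the pattern of Lemma 4.2, and write $z_a=(x_a,y_a)$. Choose $\Gamma\ll X\ll k$, with $X$ a power of two. Let $T=T(k)$, and let $h$ be the least odd integer with $h\ge T/k$, so that $h\le3T/k$. Define

$$M=X^{\lceil8/(\eta-1)\rceil},\qquad w=X^6M,\qquad B=X^8M^2,\qquad A=X^3B,$$

$$\rho=X^6h,\qquad q=Xh,\qquad U=\rho B,$$

$$f=\Big\lfloor\frac{T}{2h(X+4)}\Big\rfloor,\qquad J=\Big\lfloor\frac{f}{3X^8B}\Big\rfloor,\qquad L=3JXU.$$

The exponents hidden in $X^{O(1)}$ below depend only on $\eta$. The definitions give $k/(7X)\le f\le k/(2X)$ and $\log_2k\le X$, together with

$$\frac{fh}{2X}\le L\le\frac{fh}{X},\qquad \frac{k}{14X^8}\le\frac L\rho\le k,\qquad 2fh(X+4)\le T\le2fq\Big(1+\frac1{4\alpha}\Big).\tag{3}$$

*Lanes.* Each pattern point $a$ has a *lane* of $w$ horizontal *wires*, at heights $Uy_a+iM\rho$ for $0\le i<w$. A wire has a node at each integer abscissa in $[0,L]$, except in the interiors of certain intervals called *gaps*. All wires of a lane have the same gaps.

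*Gaps.* For each *period* $j=1,\dots,J$, lane $a$ has a *site* consisting of $q$ gaps, each of length $B\ell_a$. The first begins at abscissa $U(jX+x_a)$. Consecutive gaps of a site are separated by $A-1$ unit steps.

*Flows.* Each lane has $f$ flows, numbered $0,\dots,f-1$. Flow $i$ belongs to wire $i\bmod w$. Its source and destination lie on the line of that wire, at abscissas in $[-1,0)$ and $(L,L+1]$ respectively.

The remaining $k-2\alpha f$ flows are padding. Put their terminals on the line of one wire, at abscissas in $[-1,0)$. Place each padding destination so close to its source that all padding can be delivered in one slot with total energy at most one. Inverse-polynomial distances suffice. All terminals are distinct nodes, and each is regarded as part of its lane.

The network has at most $X^{O(1)}T$ nodes, and $\theta=\rho^\eta\le X^{O(1)}(T/k)^\eta$. It therefore meets the restrictions of Theorem 4.1.

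A lane has thickness at most $U/X^2$, so different lanes are at least $U/2$ apart. A site has length at most $2qA=2U/X^2$. Say that a node of lane $a$ is *at* site $(a,j)$ if it is within horizontal distance $A$ of one of that site's gaps. Such a node is within $U/X$ of the point $U(z_a+(jX,0))$. For nodes $u$ and $v$ at sites $(a,j)$ and $(b,j')$, it follows that

$$\begin{aligned}d(u,v)^{-\eta}&=(1\pm\mu/2)\,U^{-\eta}K(z_a-z_b)&&\text{if } j=j',\ a\ne b,\\ d(u,v)&\ge|j-j'|\,XU/2&&\text{if } j\ne j'.\end{aligned}\tag{4}$$

A packet that follows its own wire makes at most $L\le T$ hops, each of length at most $B\Gamma$. On the other hand, every non-padding flow costs at least $L^\eta T^{1-\eta}$, and $L/T\ge1/(6X^2)$ by (3). Thus

$$X^{-O(1)}fL\le LB\le X^{O(1)}fL.\tag{5}$$

### C. Energy of a Yes-Instance

**Lemma 4.3.** *In a yes-instance, $OPT\le X^{O(1)}fL$.*

*Proof.* Use one slot for the padding, and one phase for each of the two admissible sets $S$. A phase has at most $fh+L$ rounds of $X+1$ slots. By (3), the total time is at most $2(fh+L)(X+1)+1\le T$.

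In each lane $a\in S$, packet $i$ follows its wire and makes its $r$-th hop in round $ih+r$. Within a lane, the hop numbers used in one round are distinct and congruent modulo $h$. The $q=Xh$ gaps of a site have hop numbers in an arithmetic progression with difference $A$. Since $A$ is a power of two and $h$ is odd, each residue modulo $h$ occurs exactly $X$ times in this progression.

We can therefore assign the gap crossings of a round to its first $X$ slots, with at most one crossing per site in each slot. The other hops have length at most one and use the last slot. It remains to choose powers.

*The last slot.* Use power $2$. Transmitters on one wire are at least $wh-1=M\rho-1$ apart, and different wires are at least $M\rho$ apart. Seen from a receiver, the $r$-th interferer on either side, on any given wire, is at distance at least $rM\rho/4$. With $\zeta(\eta)=\sum_{r\ge1}r^{-\eta}$, the interference term in (1) is at most

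$$\rho^\eta\cdot2\cdot2\alpha w\,\zeta(\eta)\Big(\frac4{M\rho}\Big)^\eta=4^{\eta+1}\zeta(\eta)\,\alpha X^6M^{1-\eta}\le1.$$

The signal is at least $2$, so (1) holds.

*The other slots.* The matrix $R_S-(1+\mu/2)K_S$ is a convex combination of $R_S$ and the positive definite matrix $R_S-(1+\mu)K_S$, with weight at least $\mu/4$ on $R_S$. Its least eigenvalue is therefore at least $\Gamma^{-\eta-1}/4$. Hence

$$\pi=\big(R_S-(1+\mu/2)K_S\big)^{-1}\mathbf 1$$

has entries in $(0,4\Gamma^{\eta+2}]$. Use power $2B^\eta\pi_a$ to cross a gap in lane $a$. The received signal is

$$2\ell_a^{-\eta}\pi_a=2+2(1+\mu/2)\sum_{b\in S\setminus\{a\}}K(z_a-z_b)\pi_b.$$

By (4) and $U=\rho B$, the second summand covers the interference term from the same period. The other periods contribute at most $16\alpha\Gamma^{\eta+2}\zeta(\eta)(2/X)^\eta\le1$. So (1) holds here too.

Apart from the padding, there are at most $2\alpha fL$ hops, each using power $X^{O(1)}$. ∎

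### D. Energy of a No-Instance

**Lemma 4.4.** *In a no-instance, $OPT\ge k^{\eta-1}X^{-O(1)}fL$.*

*Proof.* For a node $v$, let $\varphi(v)$ be the number of gaps of its lane whose right endpoints lie at or to the left of $v$. The *progress* of a hop $u\to v$ is $\varphi(v)-\varphi(u)$. Whatever routes are used, the total progress is $2\alpha fqJ$.

Call a hop of length $\ell$ *short* if $\ell<A$, *medium* if $A\le\ell\le L/\rho$, and *long* otherwise.

Within a lane, the right endpoints of gaps are at least $A$ apart. At any abscissa, the gap counts of two lanes differ by at most $q$. A hop between lanes has length at least $U/2\ge qA$. Consequently,

$$\text{a medium or long hop of length }\ell\text{ has progress at most }3\ell/A.\tag{6}$$

*Short hops.* A short hop stays in one lane $a$ and has progress at most one. If its progress is positive, it spans a gap. Its length is then at least $B\ell_a$, and both its ends are at that gap's site.

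Two such hops at the same site violate (2), since their cross distances are at most $2U/X<\rho B$. If such hops occur simultaneously at $\alpha$ sites of one period, then (1) and (4) show that their powers witness a $(1-\mu)$-admissible set of size $\alpha$. Lemma 4.2 excludes this. Short hops therefore make progress at most $(\alpha-1)J$ per slot.

*Medium hops.* Divide these into at most $\log_2k\le X$ length classes $[\Lambda,2\Lambda)$, where $\Lambda=2^iA\le L/\rho$. By (2) and the triangle inequality, simultaneous transmitters in one class are more than $(\rho-2)\Lambda$ apart. The network has height at most $3\Gamma U\le\rho A/4$, so their abscissas differ by at least $\rho\Lambda/2$.

A slot thus contains at most $1+2(L+2)/(\rho\Lambda)\le4L/(\rho\Lambda)$ hops of the class. By (6), their progress is at most

$$\frac{4L}{\rho\Lambda}\cdot\frac{6\Lambda}{A}=\frac{72J}{X^2}.$$

All medium hops together make progress at most $72J/X\le J/4$ per slot.

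*Long hops.* By (3), short and medium hops make total progress at most

$$T\big(\alpha-\tfrac34\big)J\le2fqJ\big(\alpha-\tfrac12\big).$$

Long hops must supply the remainder, which is at least $fqJ$. By (6), their total length is at least $fqJA/3=fL/(9X^3)$. Each costs at least $(L/\rho)^{\eta-1}$ per unit of length. By (3), the energy is at least

$$\Big(\frac{k}{14X^8}\Big)^{\eta-1}\frac{fL}{9X^3}.\qquad∎$$

*Proof of Theorem 4.1.* Combine Lemmas 4.3 and 4.4 with (5). Take $k$ to be a fixed power of $X$ so large that the resulting factors $X^{O(1)}$ are at most $k^\epsilon$. The construction takes polynomial time because $T\le k^{O(1)}$. ∎

## V. Inapproximability for a Fixed Threshold

The threshold in Theorem 4.1 grows with the instance. In general metrics, the same hardness exponent holds at $T=k$ with a constant threshold.

**Theorem 5.1.** *Fix a rational $\eta>1$, a threshold $\theta>1$, a rational $\chi\in[0,1)$, and $0<\epsilon<(1-\chi)(\eta-1)$. In general metrics, MCUE with deadline $T=k-1+\lceil k^\chi\rceil$ is NP-hard to approximate within $k^{(1-\chi)(\eta-1)-\epsilon}$. With deadline $k-1$, deciding feasibility is NP-hard.*

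We build a cluster of sources that can release packets faster than one per slot only if a given formula is satisfiable. The destinations form a mirror image of this cluster. If both clusters are limited to one packet per slot, few packets can be in transit at once, and they must make long hops.

### A. Construction of the Network

The notation of this section is independent of Section IV. Put $\beta=\rho^2$, and fix rationals $1<b\le\beta<b'$ with $b'\le b+1$ and $(b'/b)^2\le\beta$. Let

$$C_0=1+(1+b')^\eta,\qquad Q=\lceil2C_0(b+1)\rceil+2.$$

From a CNF formula we build a vertex-colored graph, called a *block*, in the manner of the classical forbidden-pairs reduction [11]. The block is a series of stages between junction vertices, leading from an entry to an exit.

- The stage for a variable $x$ consists of two parallel paths. One has a vertex for each occurrence of $x$, and the other a vertex for each occurrence of $\neg x$. Each path also has one extra vertex.
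- The stage for a clause has one vertex for each of its literal occurrences, adjacent to both junctions.

The two vertices representing the same occurrence share a color. All other colors are private. A path through the $\neg x$ branch leaves the occurrences of $x$ available to the clauses, and conversely. So the block has an entry-to-exit path with distinct colors exactly when the formula is satisfiable.

A *track* is a chain of $Q$ blocks with disjoint color sets, each exit joined by an edge to the next entry. Let $g$ be its number of colors. Take $P$ tracks with disjoint color sets, where $g\ll P$, and add one *helper* node for each color.

There are $k=P(g+1)$ flows. One starts at the first vertex of each track, and its *port* is the last vertex of that track. One starts at each helper, and its port is a new node. The tracks, helpers and ports form the *core*, with these distances:

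- Two vertices of one track are at their graph distance, truncated at $b$.
- A helper is at distance $b'$ from the vertices of its color.
- All other pairs are at distance $b$.

This is a metric. Without the second rule it is a truncated graph metric, and any two-step route from a helper has length at least $b+1\ge b'$.

Add a mirror copy of the core. The destination of each flow is the mirror image of its source. Join each port to its image by a private wire of $D=P-g-1$ edges of length $\xi$, where $\xi>0$ is a small rational constant chosen below. Let $d$ be the resulting shortest-path metric. For large $P$, it agrees with the distances above on each core.

### B. Energy of the Two Cases

**Lemma 5.2.** *If the formula is satisfiable, there is a schedule with $k-1$ slots and energy $O(kD)$.*

*Proof.* Give the tracks consecutive windows of $g$ slots. In each slot of a window, one helper of the track sends its packet to its port. Meanwhile the track's own packet follows a path with distinct colors. Order the helpers so that this packet enters each vertex while the helper of that vertex's color transmits.

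On reaching its port, a packet crosses its wire in the next $D$ slots and then waits. Each window is replayed in reverse in the mirror core, $D+g$ slots later. The schedule ends in slot $(P+1)g+D=k-1$.

A core has at most two hops in a slot. If it has two, their lengths are $b$ and $1$, and their cross distances are $b$ and $b'$. The product of their two normalized interference coefficients is $\theta^2(b')^{-\eta}=(\beta/b')^\eta<1$. Hence, considering this core alone, powers bounded by a constant $\Pi$ satisfy (1) with the term $1$ replaced by $2$.

Use power $\omega=(2+4\theta\Pi)\xi^\eta$ on the wires. At most two packets start along wires in any slot, so at most four wire transmitters are $j$ steps from the nearer end of their wires. Each of these is at distance at least $1+j\xi$ from every other flow's receiver. Their total contribution to the interference term in (1) is at most

$$4\theta\omega\sum_{j\ge0}(1+j\xi)^{-\eta}=O(\xi^{\eta-1}).$$

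Choose $\xi$ so that this is at most $\frac12$. For a hop within a core, the other core contributes at most $2\theta\Pi(D\xi)^{-\eta}\le\frac12$. For a wire hop, the two cores contribute at most $4\theta\Pi$. Thus all hops succeed, and the total energy is $O(kD)$. ∎

Let $I$ be the set of non-port nodes of the source core, and let $I'$ be its mirror image. A packet *escapes* when it first reaches a node outside $I$.

**Lemma 5.3.** *If the formula is unsatisfiable, at most $t$ packets escape in the first $t$ slots. Likewise, at most $t$ packets make their final entry into $I'$ in the last $t$ slots.*

*Proof.* A slot contains at most $C_0$ hops starting in $I$. To see this, take the one with least power, and let $\ell\ge1$ be its length. Every other transmitter in $I$ is within $(1+b')\ell$ of its receiver, so (1) gives the bound. Taking the least received signal instead gives the same bound for hops ending in $I'$.

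Consider a hop $u\to z$ with $u\in I$. Its *head* $v$ is the last node of the source core on a shortest path from $u$ to $z$. Either $v=z$ or $v$ is a port, and $d(u,z)=d(u,v)+d(v,z)$. Suppose two simultaneous hops start at $u,u'\in I$ and have heads $v,v'$. Then (2) and the triangle inequality give

$$\max\Big\{1,\frac{d(u',v)}{d(u,v)}\Big\}\cdot\max\Big\{1,\frac{d(u,v')}{d(u',v')}\Big\}>\beta.\tag{7}$$

Call a hop from $I$ *wide* if $d(u,v)\ge b$, and *narrow* otherwise. Since $(b'/b)^2\le\beta$, a slot contains at most one wide hop.

Now consider the packets that escape by time $t$. If such a packet makes a wide hop no later than its escape, it *owns* the slot of its first wide hop. Let $x$ be the number of unowned slots among the first $t$. There are $t-x$ owners, so we must show that at most $x$ escaping packets own no slot.

Call a slot *regular* if it is owned and the head of the owner's hop is not a helper. If that head is a helper, the owner's next hop is also wide. It occurs by time $t$, in an unowned slot. Hence at most $2x$ of the first $t$ slots are not regular.

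Suppose a narrow hop from $u$ with head $v$ occurs in a regular slot. Let the owner's hop start at $u'$ and have head $v'$. Then $d(u,v')\le b\le d(u',v')$, so (7) gives $d(u',v)>\beta\,d(u,v)$. Since $b\le\beta$ and $b'<2\beta$, the pair $uv$ is a track edge and $u'$ is the helper of the color of $v$.

A first wide hop can start at a helper only if that helper is the packet's source. Each helper therefore plays this role in at most one slot. It follows that the narrow hops of any one packet in regular slots have heads of distinct colors.

An escaping packet that owns no slot traverses its whole track by narrow hops. A run of its consecutive hops in regular slots increases the block index by at most one, because no block has an entry-to-exit path with distinct colors. Any other narrow hop increases the index by less than $b$. If the packet makes $r$ hops outside regular slots, then $Q-1\le(r+1)+rb$, and so $r\ge2C_0$. Those slots contain at most $2xC_0$ hops from $I$. There are therefore at most $x$ such packets.

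For the second assertion, reverse time, reverse every hop, and exchange the cores. Inequality (2) is unchanged, and the bound $C_0$ was proved for both directions. The same argument applies. ∎

*Proof of Theorem 5.1.* Write $T=k-1+s$, with $0\le s\le k$, and suppose the formula is unsatisfiable. A packet is *in transit* from the slot of its escape through the slot of its final entry into $I'$. For every $t$, each packet either escapes by slot $t$ or makes its final entry in slot $t$ or later. By Lemma 5.3, the number in transit in slot $t$ is at most

$$t+(T-t+1)-k=s.$$

If $s=0$, no schedule exists. Otherwise, the packets make at most $sT\le2sk$ hops while in transit, and these hops have total length at least $kD\xi$. Their energy is at least

$$(kD\xi)^\eta(2sk)^{1-\eta}=\Omega\big(kD\,(D/s)^{\eta-1}\big).$$

Comparison with Lemma 5.2 gives a gap of $\Omega((D/s)^{\eta-1})$. We have $D=\Theta(k/g)$. With $s=\lceil k^\chi\rceil$ and $P$ a sufficiently high fixed power of $g$, this gap exceeds $k^{(1-\chi)(\eta-1)-\epsilon}$. ∎

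## VI. Performance Bounds

**Theorem 6.1.** *In every metric, for every threshold and every $T\ge k$,*

$$LB\le OPT\le UB\le(2k)^{\eta-1}LB.$$

*Proof.* The first two inequalities are from [1]. For the third, give every flow $t=\lfloor T/k\rfloor$ slots, so that $T\le2kt$. Divide a path attaining $C_i(T)$ into at most $t$ groups of at most $2k$ consecutive hops. Replace each group by a single hop. By the triangle inequality and convexity, the cost grows by a factor of at most $(2k)^{\eta-1}$. ∎

This schedule needs only hop-bounded shortest paths, so it can be found in polynomial time.

**Corollary 6.2.** *Unless P = NP, the best exponent of $k$ in a polynomial-time approximation ratio for MCUE is exactly $\eta-1$ in each of the following settings:*

1. *the plane, with the threshold part of the input, for any deadline function as in Theorem 4.1;*
2. *general metrics, with any fixed $\theta>1$ and $T=k$.*

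*In the first setting with $T=k$, a ratio of $n^{\eta-1-\epsilon}$ is also NP-hard for every $0<\epsilon<\eta-1$.*

*Proof.* Combine Theorems 4.1, 5.1 and 6.1. For the last assertion, apply Theorem 4.1 with a sufficiently small parameter $\epsilon'$ and use $n\le k^{1+\epsilon'}$. ∎

By Theorem 6.1, the no-instances of Theorem 4.1 satisfy $OPT\ge2^{1-\eta}k^{-\epsilon}UB$. In the planar setting it is therefore NP-hard to decide which of the two bounds of [1] is nearly correct. Unless P = NP, no efficiently computable pair of bounds narrows their worst-case ratio by a fixed power of $k$. The same limit applies to the guarantee of every polynomial-time heuristic, including the one in [1].

## VII. Conclusion

Assuming P ≠ NP, time sharing attains the best approximation exponent, $\eta-1$, for minimum-energy multiflow transmission under path loss. We proved this in the plane at every polynomially bounded deadline $T\ge k$ when the threshold is part of the input. We also proved it in general metrics at $T=k$ for every fixed threshold greater than one.

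The case in which the network is planar and the threshold is fixed remains open. Both reductions also rely on the deadline being strict, so they do not rule out better energy guarantees for algorithms that may exceed it by a constant factor.
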